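# Regularized RLS with Forgetting Costs Θ(M²) per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive least squares (RLS) handles each $M$-dimensional sample in $O(M^2)$ operations. The usual recursion fails when a forgetting factor is combined with a regularizer that does not fade. This combination arises in the alternating direction method of multipliers (ADMM) for decentralized RLS, where an $O(M^3)$ inversion per sample has been regarded as unavoidable. We show that the true cost is $\Theta(M^2)$. We first give an exact deterministic algorithm that uses $O(M^2)$ operations in every time slot, for all data, with the forgetting factor and the regularizer chosen online. It needs no root finding, fast Fourier transform or fast matrix multiplication. We then give a floating-point algorithm with the same order of cost for every accuracy down to $2^{-\sqrt M}$. Finally, we prove a matching lower bound for exact algorithms. As a result, the ADMM algorithm of Cao and Liu for sparse multitask RLS can run at the order of cost of their slower-converging subgradient method.

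## I. Introduction

RLS is efficient because a new sample changes the correlation matrix $R$ by a rank-one term. Applications often add two requirements. Old data must be forgotten so that the filter can track, and a term $\sigma I$ must persist so that the problem stays well posed. Either requirement alone is compatible with the matrix inversion lemma. Together they give

$$R(T)+\sigma I=\lambda\,[R(T-1)+\sigma I]+u(T)u(T)^{\mathsf T}+(1-\lambda)\sigma I,$$

and the last term has full rank.

Over networks, the augmented Lagrangian of ADMM supplies such a term. Cao and Liu [1, Remark 1] call the resulting inversion inevitable for $\lambda<1$. They therefore propose a subgradient method, which needs about six times as many samples in their experiments. For the same reason, Mateos and Giannakis [2] replace ADMM by a method that restricts the penalty parameter. In control, Lai and Bernstein [3] approximate exponential resetting by a cheaper cyclic scheme.

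In adaptive filtering the problem is known as leaky RLS [4], and a quadratic filter that applies the inversion lemma twice per sample has been reported (see [5]). Low-rank corrections can be exact for a tapped delay line, where consecutive matrices share a principal block of order $M-1$. General regressors have no such structure.

For general regressors, the strongest available tools update a normal form of $R$. With the fast multipole method, an eigendecomposition can be updated to accuracy $\varepsilon$ in $O(M^2\log(1/\varepsilon))$ operations [6], [7]. In exact arithmetic, Frandsen and Sankowski [8] maintain normal forms in randomized time $O(sM^2\log M)$, where $s$ is the number of invariant factors. For a symmetric matrix, $s$ is the largest eigenvalue multiplicity. It can be of order $M$ under poor excitation, which is when regularization matters most. The later updates in [9], [10] are randomized, lose logarithmic factors and require $s=1$. We know of no earlier $O(M^2)$ bound for general data.

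This paper makes the following contributions.

- We solve the problem exactly and deterministically with $O(M^2)$ operations in every time slot, for all data. The characteristic polynomial is maintained at the same cost, which matches the $\Omega(M^2)$ lower bound of [8] for symmetric matrices.
- We give a floating-point algorithm that uses $O(M^2+M^{3/2}\log(M/\varepsilon))$ operations per sample. Its errors do not accumulate over time.
- We show that quadratic cost is necessary, and we deduce that the two algorithms of [1] have the same order of complexity.

Both algorithms rest on one observation. Every symmetric matrix is within rank $O(\sqrt M)$ of a matrix with only $O(\sqrt M)$ distinct eigenvalues, and one can pass between two nearby matrices of this kind in $O(M^{5/2})$ elementary operations. Periodic rebuilding is standard in dynamic linear algebra [11]. The treatment of many structured corrections at once is related to work on large displacement rank [10], [12].

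Section II states the problem. Sections III and IV develop the exact and floating-point algorithms. Section V proves optimality and returns to the network, and Section VI concludes.

## II. The Statement of the Problem

In [1], node $n$ has neighbor set $\Omega_n$ and receives $u_n(t)\in\mathbb R^M$ and $d_n(t)\in\mathbb R$. The network tracks the minimizer of

$$\sum_n\sum_{t\le T}\lambda^{T-t}\big(d_n(t)-u_n(t)^{\mathsf T}w_n\big)^2+\beta\sum_n\sum_{m\in\Omega_n}\|w_n-w_m\|_2^2+\gamma\sum_n\|w_n\|_1 .$$

Put $R_n(T)=\sum_{t\le T}\lambda^{T-t}u_n(t)u_n(t)^{\mathsf T}$. The ADMM algorithm of [1], with penalty $\rho$, involves the matrix

$$F_n(T)=\tfrac12\big(R_n(T)+\sigma_nI\big)^{-1},\qquad \sigma_n=\frac\rho2+\frac{\beta\rho|\Omega_n|}{2\beta+\rho}. \tag{1}$$

This matrix is only ever applied to vectors. We therefore drop the node index and study

$$R(0)=0,\qquad R(T)=\lambda(T)R(T-1)+u(T)u(T)^{\mathsf T},\qquad 0<\lambda(T)\le1. \tag{2}$$

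A *query* gives $\sigma>0$ and $b\in\mathbb R^M$, and asks for $(R(T)+\sigma I)^{-1}b$. All inputs arrive online and may depend on earlier answers.

An operation is an addition, subtraction, multiplication, division or comparison of real numbers. Section IV also allows square roots and accounts for rounding. Throughout, $k$ is the smallest even integer with $k^2\ge M$. Our budget is $O(k^4)$ per sample, or $O(k^5)$ per block of $k$ samples.

## III. The Exact Algorithm

### A. Preliminaries

We will compute with eigenvalues without finding them. Let $g$ be a monic polynomial of degree $h$ with simple real roots. A *table on $g$* is a function on these roots, stored as the coefficients of its interpolating polynomial of degree below $h$. Matrix-valued tables are stored entrywise. The next lemma is a form of dynamic evaluation [13].

**Lemma 1.** *Consider a program whose inputs are a root $\nu$ of $g$ and the values at $\nu$ of some tables. Suppose that for every root it performs at most $n_1$ scalar arithmetic steps and zero tests, together with matrix products of total schoolbook cost at most $n_2$. Suppose also that its inputs and matrices have at most $n_1$ entries in total. Then $O(n_1h^2+n_2h)$ operations yield a factorization of $g$ and the tables of the outputs on each factor.*

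*Proof.* A scalar step costs $O(h^2)$ modulo $g$, with Euclid's algorithm used for division. For a matrix product, evaluate the entries at $2h-1$ integers, multiply at each point, interpolate and reduce. This costs $O(h^2)$ per entry, plus $O(h)$ times the schoolbook cost.

To test whether a table $f$ vanishes, split $g$ into $\gcd(f,g)$ and its cofactor. The answer is constant on each factor. If their degrees $h_1,h_2$ are both positive, reduce every stored entry modulo both factors, at cost $O(h_1h_2)$ per entry, and continue separately. Each pair of roots is separated at most once, so the products $h_1h_2$ sum to at most $h^2$. The degrees of the branches always sum to $h$, which bounds the remaining work. ∎

Call a matrix $S$ *coarse* if it is diagonalizable over $\mathbb R$ with at most $3k$ distinct eigenvalues. It need not be symmetric. Write its spectral projectors as

$$P_\mu=V_\mu W_\mu^{\mathsf T},\qquad W_\mu^{\mathsf T}V_\mu=I .$$

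A *spectral table* of $S$ is a factorization $g=\prod_i g_i$ of its minimal polynomial, together with tables of $V_\mu,W_\mu\in\mathbb R^{M\times m_i}$ on each $g_i$. With $h_i=\deg g_i$ we have $\sum_i m_ih_i=M$, so it occupies $O(M^2)$ memory.

Since $h_i=O(k)$ and $\sum_i h_i(m_i+k)=O(k^2)$, Lemma 1 gives the following accounting rule. Running a program on every $g_i$ costs $O(k^5)$ in total whenever

$$n_1=O\big(M(m_i+k)\big),\qquad n_2=O\big(Mk(m_i+k)\big). \tag{3}$$

**Lemma 2.** *From a spectral table of a coarse $S$, the following can be computed in $O(k^5)$ operations:*

*(a) matrices $Q$ and $Q^{-1}$ such that $Z=Q^{-1}SQ$ is block diagonal with companion blocks;*

*(b) all $S^lG$ and $(S^{\mathsf T})^lG$ with $l<6k$, for a given $G$ with $O(k)$ columns.*

*Proof.* Newton's identities give the power sums of the roots of $g_i$. For a table $f$, the sum $\sum_\mu\mu^lf(\mu)$ is then a known combination of its $h_i$ coefficients.

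(a) Fix $i$ and $j\le m_i$. Define $p_l$ and $q_l$ by

$$W_\mu e_j=\sum_{l<h_i}\mu^lp_l,\qquad q_l=\sum_{g_i(\mu)=0}\mu^lV_\mu e_j .$$

Then $\sum_{l<h_i}q_lp_l^{\mathsf T}=\sum_{g_i(\mu)=0}V_\mu e_j(W_\mu e_j)^{\mathsf T}$, and summing over $i,j$ gives $I$. There are $M$ pairs $(q_l,p_l)$ in all. Hence the $q_l$ are the columns of a matrix $Q$, and the $p_l^{\mathsf T}$ are the rows of $Q^{-1}$. The relations $Sq_l=q_{l+1}$ and $g_i(S)q_0=0$ give the companion blocks. The cost is $O(M\sum_i m_ih_i^2)=O(k^5)$.

(b) Tabulate $P_\mu G=V_\mu(W_\mu^{\mathsf T}G)$, which satisfies (3). Then form $S^lG=\sum_\mu\mu^lP_\mu G$. There are $O(Mk^2)$ entries, each costing $O(k)$. The transpose is treated in the same way. ∎

### B. Development of the Algorithm

We maintain a decomposition

$$R=S+GH^{\mathsf T}, \tag{4}$$

where $S$ is coarse with a known spectral table, and $G,H$ have $r=O(k)$ columns. Each sample adds a column. The main task is to bring $r$ back down within $O(k^5)$ operations.

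#### 1) Finding a new coarse matrix

**Lemma 3.** *Let $R$ be symmetric and given by (4). In $O(k^5)$ operations one can find $G_+,H_+$ with at most $3k$ columns, and a polynomial $g_+$ of degree at most $3k$ with simple real roots, such that $S_+=R-G_+H_+^{\mathsf T}$ satisfies $g_+(S_+)=0$. Every eigenvalue of $S_+$ is an eigenvalue of $R$ or belongs to $\{1,\dots,k\}$.*

*Proof.* We first make the Lanczos process cheap. Represent a vector $y$ by the pair $(Q^{-1}y,Q^{\mathsf T}y)$. Conversion in either direction costs $O(M^2)$, and an inner product costs $O(M)$. Because $R$ is symmetric, it acts on the two components by $A$ and $A^{\mathsf T}$, where

$$A=Z+(Q^{-1}G)(Q^{\mathsf T}H)^{\mathsf T}. \tag{5}$$

One multiplication by $R$ therefore costs $O(Mk)$.

Given $O(k)$ starting vectors, process them in turn. Orthogonalize each against all vectors produced so far. If the remainder $y_1$ is nonzero, start a *run*

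$$y_{j+1}=Ry_j-\frac{\langle Ry_j,y_j\rangle}{\langle y_j,y_j\rangle}y_j-\frac{\langle y_j,y_j\rangle}{\langle y_{j-1},y_{j-1}\rangle}y_{j-1},$$

omitting the last term for $j=1$ and stopping at the first zero vector. The runs span mutually orthogonal invariant subspaces. Their sum is the smallest invariant subspace containing the starting vectors. There are at most $M$ steps, so such a *pass* costs $O(k^5)$. In the resulting basis $R$ is tridiagonal, and its characteristic polynomial on the subspace costs $O(M^2)$.

*First pass.* Start from the columns of $G$ and from $b_j=\sum_\mu V_\mu e_j$ for $j\le k$, where missing columns count as zero. Let $K_1$ be the resulting subspace. It contains the range of $G$. It is therefore also invariant under $S$, and $R$ and $S$ induce the same map on $\mathbb R^M/K_1$.

Since $V_\mu e_j=P_\mu b_j\in K_1$, this map only has eigenvalues whose multiplicity in $S$ exceeds $k$. Thus $f_1=\prod_{m_i>k}g_i$ has degree below $k$, and $f_1(R)$ vanishes on $K_1^\perp$.

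*Second pass.* Let $y^{(1)},y^{(2)},\dots$ be the first vectors of the runs just computed. Start from

$$c_j=\sum_a a^{j-1}y^{(a)},\qquad j=1,\dots,k,$$

and let $K_2\subseteq K_1$ be the resulting subspace. Let $\Pi$ be the orthogonal projector onto an eigenspace of $R$. The nonzero vectors among the $\Pi y^{(a)}$ form a basis of $\Pi K_1$. If there are $m$ of them, the Vandermonde coefficients give $\dim\Pi K_2=\min(m,k)$.

So every eigenvalue of $R$ on $K_1\cap K_2^\perp$ has multiplicity above $k$ in $R$, and there are fewer than $k$ such eigenvalues. They are the roots of the squarefree part $f_2$ of the quotient of the two characteristic polynomials. We compute $f_2$ in $O(M^2)$ operations. Now $(f_1f_2)(R)$ vanishes on $K_2^\perp$.

*Moving the remaining eigenvalues.* The second pass has at most $k$ runs. With at most $k$ cuts, divide them into at most $2k$ pieces of length at most $k$. At each cut, delete the two coupling entries of the tridiagonal matrix.

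Consider a piece of length $\ell$, and let $\pi_j$ be the characteristic polynomial of its leading $j\times j$ block. Its subdiagonal entries equal 1. Hence adding a vector $t$ to its last column changes its characteristic polynomial to

$$\pi_\ell-\sum_{j=1}^{\ell}t_j\pi_{j-1}.$$

Each $\pi_j$ is monic of degree $j$, so a triangular system determines the $t$ that makes this $(x-1)\cdots(x-\ell)$.

Let $S_+$ be the modified operator on $K_2$, and let it equal $R$ on $K_2^\perp$. At most $3k$ columns have changed. Each changed column, with basis vector $y$, contributes $(R-S_+)y\,y^{\mathsf T}/\langle y,y\rangle$ to $R-S_+$. Converting these vectors gives $G_+$ and $H_+$. Finally, take for $g_+$ the squarefree part of $f_1f_2\prod_{j=1}^k(x-j)$. ∎

#### 2) Transferring the spectral table

**Lemma 4.** *Let $S$ be coarse with a known spectral table. Let $S_+=S+GH^{\mathsf T}$, where $G,H$ have $r=O(k)$ columns. Suppose we know a polynomial $g_+$ of degree at most $3k$, with simple real roots, such that $g_+(S_+)=0$. Then a spectral table of $S_+$ can be computed in $O(k^5)$ operations.*

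*Proof.* Put $\hat g=\operatorname{lcm}(g,g_+)$, of degree at most $6k$. Add the factor $g_0=\hat g/g$ to the old table, with $m_0=0$. Rule (3) still applies. For a root $\nu$ of $\hat g$, define the polynomials

$$\ell_\nu(x)=\frac{\hat g(x)}{(x-\nu)\,\hat g'(\nu)},\qquad \varphi_\nu(x)=\frac{1-\ell_\nu(x)}{\nu-x}.$$

We have $\ell_\nu(S)=P_\nu$, which is zero if $\nu$ is not an eigenvalue of $S$. So $Y=\varphi_\nu(S)G$ satisfies

$$(\nu I-S)Y=(I-P_\nu)G. \tag{6}$$

Tabulate the $O(k)$ coefficients of $\varphi_\nu$ by Lemma 1. The matrices $S^lG$ of Lemma 2 do not depend on $\nu$. The table of $Y$ on $g_i$ can thus be formed coefficientwise in $O(Mk^2h_i)$ operations, for a total of $O(k^5)$. Tabulate $\varphi_\nu(S^{\mathsf T})H$ likewise.

It remains to give a program satisfying (3) for one root $\nu$. Write $V,W\in\mathbb R^{M\times m}$ for its old factors.

*Eigenvectors.* If $S_+x=\nu x$ and $c=H^{\mathsf T}x$, then $(\nu I-S)x=Gc$. Multiplying by $W^{\mathsf T}$ gives $W^{\mathsf T}Gc=0$, and then (6) shows that $x-Yc$ lies in the range of $V$. The converse also follows from (6). Hence $(c,z)\mapsto Yc+Vz$ is a bijection from the solutions of

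$$W^{\mathsf T}Gc=0,\qquad c=H^{\mathsf T}(Yc+Vz) \tag{7}$$

onto $\ker(\nu I-S_+)$. Let $m_+\le m+r$ be the dimension of this kernel.

The first group in (7) has only $r$ unknowns, so it reduces to at most $r$ equations. Gaussian elimination therefore solves (7) in $O(r^2(m+r))$ scalar steps, with at most $2r$ pivot variables. Take one basis vector per free variable. The resulting basis of eigenvectors has the form

$$\hat V=VE+L_1L_2 .$$

Here $E$ is a 0–1 matrix with at most one 1 in each row and column. The matrix $L_1$ consists of $Y$ and the pivot columns of $V$, so it has at most $3r$ columns. The transposed argument gives a basis $\hat W=W\tilde E+L_3L_4$ of left eigenvectors, of the same form.

*Normalization.* Since $S_+$ is diagonalizable, $\Gamma=\hat W^{\mathsf T}\hat V$ is invertible and the new projector is $\hat V\Gamma^{-1}\hat W^{\mathsf T}$. We have

$$\Gamma=\tilde E^{\mathsf T}E+(\hat W^{\mathsf T}L_1)L_2+L_4^{\mathsf T}(L_3^{\mathsf T}VE).$$

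The partial permutation matrix $\tilde E^{\mathsf T}E$ must have rank at least $m_+-6r$. Adding at most $6r$ ones completes it to a permutation matrix. Thus $\Gamma$ is a permutation matrix plus a factored matrix of rank at most $12r$. The matrix inversion lemma gives $\hat V\Gamma^{-1}$ through one inversion of order $O(k)$ and a bounded number of products, each of cost $O(Mk(m+k))$.

Because $r^2=O(M)$, this program satisfies (3). Output $\hat V\Gamma^{-1}$ and $\hat W$, and discard the factors of $\hat g$ on which $m_+=0$. ∎

#### 3) The online algorithm

The state consists of (4), the spectral table, the matrices $Q,Q^{-1},Z,Q^{-1}G,Q^{\mathsf T}H$, and the tables of $W_\mu^{\mathsf T}G$ and $V_\mu^{\mathsf T}H$.

> **Algorithm 1: Exact regularized RLS**
>
> 1. Initialize $S=0$ and $V_0=W_0=Q=I$, with $G,H$ empty.
> 2. For each sample, set $S\leftarrow\lambda S$, $G\leftarrow[\lambda G,\,u]$ and $H\leftarrow[H,\,u]$.
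> 3. Answer a query by $Q(A+\sigma I)^{-1}Q^{-1}b$, applying the inversion lemma to (5).
> 4. At the start of each block of $k$ samples, copy the state. During the first half of the block, rebuild the copy by Lemmas 3, 4 and 2.
> 5. During the second half, pass the block's samples to the copy at two per slot. At the end of the block, replace the state by the copy.

Step 2 rescales the variable in the tables, multiplies $Z$ by $\lambda$, and transforms one new column. It costs $O(M^2)$.

A rebuilt copy has at most $3k$ columns. It receives $2k$ more before it is replaced, so always $r\le5k$. Lemma 4 is applied to $S_+-S=GH^{\mathsf T}-G_+H_+^{\mathsf T}$, which has $O(k)$ columns in factored form. Step 4, including the transformation of the new columns, costs $O(k^5)$ and is spread over $k/2$ slots. All arrays in Lemmas 2–4 fit in $O(k^4)$ memory.

By Lemma 3 the eigenvalues of $S$ are nonnegative, so $Z+\sigma I$ is invertible. A shifted companion system is solved in linear time by synthetic division. Step 3 therefore costs $O(M^2+Mr^2+r^3)=O(M^2)$.

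#### 4) All regularization parameters at once

We next compute the series $a^{\mathsf T}(I-xR)^{-1}b$ modulo $x^M$, for given vectors $a,b$. Put $q(x)=\prod_\mu(1-\mu x)$, over the distinct eigenvalues of $S$, and write

$$[a,H]^{\mathsf T}(I-xS)^{-1}[b,G]=\sum_\mu\frac{([a,H]^{\mathsf T}V_\mu)(W_\mu^{\mathsf T}[b,G])}{1-\mu x}=\frac1q\begin{bmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{bmatrix}.$$

The $N_{ij}$ have degree below $3k$. Tabulate the numerators in the sum by Lemma 1, with $n_1=O(k(m_i+k))$ and $n_2=O(k^2m_i)$. Power sums then give the first $3k$ series coefficients, and multiplication by $q$ gives the $N_{ij}$. Each stage costs $O(k^4)$. The inversion lemma yields

$$a^{\mathsf T}(I-xR)^{-1}b=\frac{N_{11}+xN_{12}B^{-1}N_{21}}{q},\qquad B=qI-xN_{22},\quad B(0)=I. \tag{8}$$

By evaluation and interpolation, a product of $r\times r$ polynomial matrices of degree $e$ costs $O(k^3e+k^2e^2)$. Newton iteration thus gives $B^{-1}\bmod x^{3k}$ in $O(k^4)$ operations. Evaluate this matrix and $B$ once at $6k$ points, and apply the usual $x$-adic lifting:

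$$t_0=N_{21},\qquad y_j=B^{-1}t_j\bmod x^{3k},\qquad t_{j+1}=(t_j-By_j)/x^{3k}.$$

All $t_j$ have degree below $3k$, so each step costs $O(k^3)$. After $O(k)$ steps we know $B^{-1}N_{21}=\sum_jx^{3kj}y_j$ modulo $x^M$. Completing (8) costs another $O(Mk^2)$.

This lets us maintain $\chi(x)=\det(I-xR)$, a polynomial of degree at most $M$, through

$$\det\big(I-x(\lambda R+uu^{\mathsf T})\big)=\chi(\lambda x)\,\big(1-x\,u^{\mathsf T}(I-\lambda xR)^{-1}u\big).$$

Multiplying (8) by $\chi$ gives $a^{\mathsf T}\operatorname{adj}(I-xR)b$, which has degree below $M$. The substitution $x=-1/\sigma$ completes the proof of our main result.

**Theorem 1.** *For every input sequence in (2), a deterministic algorithm uses $O(M^2)$ memory and $O(M^2)$ operations in every time slot. At any time it returns either of the following exactly, in $O(M^2)$ operations:*

*(i) the vector $(R(T)+\sigma I)^{-1}b$, for any $\sigma>0$ and any $b$;*

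*(ii) the coefficients of $\det(R(T)+\sigma I)$ and $a^{\mathsf T}\operatorname{adj}(R(T)+\sigma I)b$ as polynomials in $\sigma$, for any $a,b$.*

*Remark 1.* Part (ii) uses only symmetry, so it also holds under updates $\pm uu^{\mathsf T}$. It improves the randomized $O(sM^2\log M)$ bound of [8] to deterministic $O(M^2)$ for all real symmetric matrices. Part (i) permits downdates that keep $R$ positive semidefinite, such as sliding windows.

*Remark 2.* With a matrix multiplication algorithm of exponent below $5/2$, part (i) has a much shorter proof. One recomputes a Frobenius form [14] every $k$ samples and uses the inversion lemma in between. With ordinary multiplication, that scheme gives only $O(M^{7/3})$ at its best block length. Lemmas 3 and 4 remove the need for fast multiplication.

## IV. The Floating-Point Algorithm

Algorithm 1 relies on exact zero tests and monomial bases, and we make no stability claim for it. We now realize the same idea with orthogonal transformations. Fix $0<\varepsilon<1/2$ and put $L=\log(M/\varepsilon)$.

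**Assumption 1.** *At all times $\|R(T)\|_2\le1$ and $\lambda(T)\le1-\varepsilon$. Every query has $\sigma\ge\varepsilon$.*

We use the standard floating-point model, without overflow or underflow, with $O(L)$-bit mantissas. Call an error *negligible* if it can be made smaller than any prescribed power of $\varepsilon/M$ by increasing the constants in the $O(L)$ word length and bisection counts. Matrix products, Cholesky solves, rotations and reflections have errors bounded by the unit roundoff times a polynomial in the dimensions, norms and condition numbers [15]. Below, $\eta\le1/M$ denotes a fixed power of $\varepsilon/M$.

### A. Development of a Fast Change of Eigenbasis

**Lemma 5.** *Let $n\le M$ and $\sqrt n\le s=O(\sqrt n)$. Let $\Lambda=\operatorname{diag}(\xi_1,\dots,\xi_n)$ with $\xi_{i+1}-\xi_i\ge\eta$, and let $U$ have at most $s$ columns. Suppose that $\Lambda+UU^{\mathsf T}-X\Lambda'X^{\mathsf T}$ is negligible, where $\Lambda'$ is a known sorted diagonal matrix and $X$ is orthogonal. Suppose that $X$ and $X^{\mathsf T}$ can be applied to a vector in $O(n^2)$ operations with negligible error. If $\Lambda$, $U$ and $Q\in\mathbb R^{n\times n}$ have norm $O(1)$, then $QX$ can be computed with negligible error in $O(n^{5/2})$ operations.*

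*Proof.* *Grouping.* By Weyl's inequalities, $\xi_i\le\xi_i'\le\xi_{i+s}$ up to negligible errors. Hence $\xi'_{i+2s}-\xi'_i\ge s\eta$ up to a negligible error, and among any $2s$ consecutive gaps of $\Lambda'$ one is at least $\eta/3$.

We can thus cut each spectrum, at gaps of at least $\eta/3$, into groups of between $s$ and $3s$ consecutive entries. The last group may be smaller. There are at most $s+1$ groups. Place a node in the middle third of the gap after each group, using a gap of length 1 after the last. Call the nodes $z_i$ for $\Lambda$ and $z_j'$ for $\Lambda'$. Each middle third has length at least $\eta/9$, so we can arrange that $|z_i-z'_j|=\Omega(\eta/n)$ for all $i,j$.

*Collapsing the groups.* For each $a\le3s$, list the $a$-th entries $\alpha_1<\dots<\alpha_p$ of the groups of $\Lambda$ that have one. Their nodes $\zeta_1,\dots,\zeta_p$ satisfy $\alpha_1<\zeta_1<\alpha_2<\dots<\alpha_p<\zeta_p$. Define $v$ by Löwner's formula, as in [6]:

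$$v_i^2=\frac{\prod_j(\zeta_j-\alpha_i)}{\prod_{j\ne i}(\alpha_j-\alpha_i)}>0 .$$

The characteristic polynomial of $\operatorname{diag}(\alpha)+vv^{\mathsf T}$ agrees with $\prod_j(x-\zeta_j)$ at every $\alpha_i$. Both are monic of degree $p$, so they are equal. The eigenvectors are proportional to $(v_i/(\zeta_j-\alpha_i))_i$, and $\|v\|^2=\sum_j(\zeta_j-\alpha_j)=O(1)$. These formulas subtract only stored numbers, so they are evaluated with negligible relative error.

Combining all $a$, and treating $\Lambda'$ in the same way, we obtain

$$\Lambda+GG^{\mathsf T}=EZE^{\mathsf T},\qquad \Lambda'+G'G'^{\mathsf T}=E'Z'E'^{\mathsf T}.$$

Here $Z=\operatorname{diag}(z_iI)$ and $Z'=\operatorname{diag}(z'_jI)$. The matrices $G,G'$ have at most $3s$ columns. The matrices $E,E'$ are orthogonal, with $O(s)$ nonzero entries in each row and column.

*Multiplication.* Put $Y=E^{\mathsf T}XE'$. Up to a negligible error,

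$$ZY-YZ'=BC^{\mathsf T},\qquad B=E^{\mathsf T}[G,\,-U,\,-XG'],\quad C=E'^{\mathsf T}[X^{\mathsf T}G,\,X^{\mathsf T}U,\,G'].$$

The matrices $B,C$ have at most $7s$ columns and cost $O(n^2s)$. Partitioning by groups gives $Y_{ij}=B_iC_j^{\mathsf T}/(z_i-z'_j)$, again up to a negligible error. If $\hat Q_i$ are the column blocks of $QE$, the $j$-th column block of $QEY$ is

$$\Big(\sum_i\frac{\hat Q_iB_i}{z_i-z'_j}\Big)C_j^{\mathsf T}.$$

All products $\hat Q_iB_i$ together cost $O(n^2s)$. The sums cost $O(ns^3)$, and the final products cost $O(n^2s)$. Multiplication by $E'^{\mathsf T}$ gives $QX$. The total is $O(n^{5/2})$. Errors are amplified by at most a polynomial in $n/\eta$, so they remain negligible. ∎

### B. Cost and Error Analysis

**1) Rank one.** Let $\Lambda$ be as in Lemma 5, and let $\|u\|=O(1)$ with all $|u_i|\ge\eta$. The eigenvalues of $\Lambda+uu^{\mathsf T}$ are the roots of

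$$1+\sum_i\frac{u_i^2}{\xi_i-x}=0 .$$

A root at distance $t\le\eta/2$ from some $\xi_i$ satisfies $\eta^2/t\le1+2\|u\|^2/\eta$, so $t=\Omega(\eta^3)$. The derivative of the left side is $\Omega(\eta^2)$ on the relevant range. Bisection therefore finds all roots with negligible error in $O(n^2L)$ operations. The normalized vectors $(u_i/(\xi'_j-\xi_i))_i$ then give the eigenvectors with negligible error.

**2) Tridiagonal matrices.** We use Cuppen's recursion [16] with its own tolerance $\eta_0$. Write a symmetric tridiagonal matrix of norm $O(1)$ as a direct sum of two halves plus $uu^{\mathsf T}$, and diagonalize the halves. Perturb their eigenvalues and the transformed $u$ by $O(n\eta_0)$ so that step 1 applies. Then multiply the eigenvector matrices by Lemma 5.

The cost satisfies $t(n)\le2t(\lceil n/2\rceil)+O(n^{5/2}+n^2L)$, so it is $O(n^{5/2}+n^2L)$. Each level multiplies the error by a constant and adds $O(n\eta_0)$. The final error is $n^{O(1)}\eta_0$. This is negligible, since $\eta_0$ can be any fixed power of $\varepsilon/M$.

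**3) A block of samples.** Suppose $R\approx Q\Lambda Q^{\mathsf T}$ with $\Lambda$ sorted. After $k$ samples the matrix is $\theta R+U_0U_0^{\mathsf T}$, where $\theta\le1$ and $U_0$ has $k$ columns. Set $U=Q^{\mathsf T}U_0$, and replace $\Lambda$ by $\theta\Lambda+\eta\operatorname{diag}(1,\dots,M)$.

We use two classical reductions. Each takes $O(M^2)$ plane rotations and $O(M^2k)$ operations.

- The bordered matrix $\begin{bmatrix}0&U^{\mathsf T}\\U&\Lambda\end{bmatrix}$ can be reduced to bandwidth $k$ by rotations in its last $M$ coordinates [17]. These rotations also reduce $\Lambda+UU^{\mathsf T}$ to bandwidth $k$.
- A symmetric matrix of bandwidth $k$ can be reduced to tridiagonal form [18].

Store the rotations without multiplying them out, and apply step 2. This gives $\Lambda'$ and an eigenvector matrix $X$ that can be applied, as can its transpose, in $O(M^2)$ operations. Lemma 5 with $s=k$ produces $QX$. The block costs $O(M^{5/2}+M^2L)$ in total.

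**4) Accumulation of errors.** Suppose that $Q$ is within $e_1$ of an orthogonal $Q_*$ and that $\|R-Q_*\Lambda Q_*^{\mathsf T}\|_2\le e_2$. One block increases $e_1$ negligibly and increases $e_2$ by $O(e_1+M\eta)$.

We also store $R(T)$ directly through (2). Its rounding error is negligible for all $T$, because $\lambda(T)\le1-\varepsilon$. Every $k$ blocks, we recompute $Q$ and $\Lambda$ from this matrix by Householder tridiagonalization and step 2. This costs $O(M^3+M^2L)$ per $k^2$ samples. Hence $e_1$ stays negligible and $e_2\le M^{O(1)}\eta$ at all times. As in Algorithm 1, both kinds of rebuilding run on a copy that then catches up.

**5) Queries.** At any time, $R(T)\approx Q(\theta\Lambda+UU^{\mathsf T})Q^{\mathsf T}$ with $O(k)$ pending columns in $U$. The inversion lemma answers a query in $O(M^2)$ operations. All condition numbers involved are polynomial in $1/\varepsilon$. The relative error is thus at most $(M/\varepsilon)^{O(1)}\eta$, with an absolute exponent. Choosing $\eta$ as a high enough power of $\varepsilon/M$ gives the following result.

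**Theorem 2.** *Under Assumption 1, a deterministic floating-point algorithm with $O(\log(M/\varepsilon))$-bit mantissas uses*

$$O\big(M^2+M^{3/2}\log(M/\varepsilon)\big)$$

*operations in every time slot. At every time it answers any query in $O(M^2)$ operations, with relative Euclidean error at most $\varepsilon$.*

*Remark 3.* The cost is $O(M^2)$, with an absolute constant, for all $\varepsilon\ge2^{-\sqrt M}$. In multipole methods the accuracy enters the leading term through the expansion order. Here no expansion is truncated, because the eigenvalues within a group are made equal.

## V. Optimality and Consequences for Networks

### A. A Lower Bound

Fix $\lambda\in(0,1]$ and $\sigma>0$. Consider a deterministic online algorithm, with finitely many real constants, that outputs the exact regularized estimate

$$w(T)=(R(T)+\sigma I)^{-1}p(T),\qquad p(T)=\lambda p(T-1)+d(T)u(T),\quad p(0)=0.$$

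We use the classical transcendence degree method [19].

Let $\mathbb F$ be the field generated by $\lambda$, $\sigma$ and the constants. It is countable, so almost all data are algebraically independent over it. Fix such data and a time $T>M$, and suppose that the algorithm performs $c$ operations in slot $T$. Counting outputs, it reads at most $2c+M$ previously stored numbers. Over $\mathbb F$, these generate a subfield $\mathbb K$ of the field $\mathbb L$ generated by the past data.

Put $A=\lambda R(T-1)+\sigma I$. The entries of the output

$$w(T)=(A+uu^{\mathsf T})^{-1}\big(\lambda p(T-1)+d\,u\big)$$

lie in $\mathbb K(u,d)$, and the new inputs $u,d$ are algebraically independent over $\mathbb L$. As rational functions of $(u,d)$, these entries are regular at the origin. A fraction in lowest terms over $\mathbb K$ remains in lowest terms over $\mathbb L$. Hence their Taylor coefficients at the origin lie in $\mathbb K$.

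The coefficient of $d\,u_j$ is the $j$-th column of $A^{-1}$. So $\mathbb K$ contains the entries of $A$, and therefore those of $R(T-1)$. Since $T-1\ge M$, every positive definite matrix is a possible value of $R(T-1)$. For our data, its $M(M+1)/2$ upper triangular entries are thus algebraically independent over $\mathbb F$. It follows that $2c+M\ge M(M+1)/2$, which proves the next theorem.

**Theorem 3.** *Every deterministic algorithm that computes $w(T)$ exactly performs at least $M(M-1)/4$ operations in each slot $T>M$, for Lebesgue-almost all data. Together with Theorem 1, this shows that regularized RLS with forgetting has complexity $\Theta(M^2)$ per sample.*

### B. Decentralized Sparse Multitask RLS

The ADMM algorithm of [1] applies the matrix (1) to two vectors per slot. Apart from updating $R_n(T)$, its remaining steps cost $O((1+|\Omega_n|)M)$. Answering these two queries by Theorem 1 gives the following.

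**Corollary 1.** *For every network, every $\lambda\in(0,1]$ and all data, the decentralized online ADMM algorithm of [1] can be run with $O(M^2+|\Omega_n|M)$ operations per slot at node $n$. Its iterates and messages are unchanged.*

*Remark 4.* The subgradient method of [1] updates $R_n(T)$ and multiplies it by a vector, so its cost has this same order. Theorem 1 also covers the ADMM-based distributed RLS discussed in [2]. After a fixed change of variables, it covers exponential resetting [3] with scalar measurements when $P_0^{-1}\succeq R_\infty\succ0$. A nonzero positive semidefinite initial matrix is loaded once, as at most $M$ rank-one terms.

## VI. Conclusion

We have determined the complexity of RLS with both forgetting and a persistent regularizer. It is $\Theta(M^2)$ per sample, as for ordinary RLS. The upper bound holds exactly for all data, and it also holds in floating-point arithmetic for a wide range of accuracies. In order of growth, the accuracy–complexity tradeoff between the two algorithms of [1] therefore disappears. We have not optimized constants or run experiments, so the dimension at which these algorithms overtake a Cholesky solve remains to be measured.
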